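# The Price of Non-Negative Weights in Rule Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The regression algorithm SIRUS combines if-then-else rules with non-negative weights, so that no rule acts against the data averages it displays. We determine how much accuracy this constraint can cost. Let the $p$ inputs be independent and cut at $q$ quantiles, and let the regression function be a linear combination of rules of depth $d$, so that an unconstrained fit is exact. For fixed $D\ge d$, the best non-negative aggregation of all rules of depth $D$ explains, in the worst case, a proportion of variance of order $p^{1-d}q^{-2\max(2d-D,0)}$. The proportion is exactly $\sin^2(\pi/q)$ for $D=d=1$, and exactly $4(p-1)/p^2$ for $D=d=q=2$. For pairwise models with $q$ fixed, we obtain the order at every depth, namely $\min(1,D^2/p)$. Thus, rules with about $\sqrt p$ splits are necessary and sufficient to guarantee a constant proportion. The loss also occurs for typical functions: in a large Gaussian pairwise model, rules of depth two recover the additive part and asymptotically nothing else.

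## 1 Introduction

A tree ensemble predicts well, but a practitioner cannot read its thousands of nodes. Rule extraction methods keep a few of these nodes and combine them linearly. In RuleFit (Friedman and Popescu, 2008), the coefficients may have any sign. Node harvest (Meinshausen, 2010) attaches to each node the average of its responses, and uses non-negative weights. SIRUS (Bénard et al., 2021) does the same with rules of the form

> **If** $\mathbf X\in H$ **then** $\hat Y=$ average response in $H$ **else** $\hat Y=$ average response outside $H$,

where $H$ is a hyperrectangle. Bénard et al. impose non-negativity for the sake of interpretability, and their theory concerns the stability of the rule list. Their experiments also show that more rules do not always help. On the "Abalone" data, the unexplained variance of SIRUS stays between $0.64$ and $0.66$ when rules are added or deepened, against $0.46$ for RuleFit. This suggests a basic question: if every rule is available and every average is known exactly, can a regression function be rebuilt from its own rules?

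The closest earlier work is on uniLasso (Chatterjee et al., 2025), which aggregates univariate linear fits with non-negative weights, and on its extension to interactions (Echarghaoui and Tibshirani, 2025). Chatterjee et al. prove consistency when marginal and joint coefficients have the same signs, characterize this agreement, and give a correlated design where it fails. Related cancellations are studied by Genovese et al. (2009). These results do not answer our question, because rules are highly redundant. A function has many expansions in rules, and a wrong sign in one of them may be avoided in another.

Other analyses of tree methods address different sources of error. Tan et al. (2021) bound the risk of single trees from below, and Liu et al. (2025) compare extracted rules with an oracle linear combination. Blum et al. (2024) show that forests have trouble finding interactions when main effects are absent. In our setting, the trouble comes from their presence.

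This article quantifies the approximation error caused by the sign constraint, which to our knowledge has not been done before. Section 2 defines the problem, and Section 3 gives examples. Section 4 states the main results, and Section 5 discusses a remedy and open questions. All proofs are in the Supplementary Material.

## 2 Non-Negative Rule Aggregation

Let $\mathbf X=(X^{(1)},\dots,X^{(p)})$ be the input, $Y$ an integrable response, and $m=\mathbb E[Y|\mathbf X]$. To exclude the familiar sign reversals due to correlated inputs, we assume throughout:

**(A1)** The coordinates of $\mathbf X$ are independent and have continuous distribution functions.

**Rules.** SIRUS only cuts at the $q$-quantiles of the inputs, where $q\ge2$. Let $Z_j\in[q]=\{1,\dots,q\}$ be the index of the quantile interval containing $X^{(j)}$, so that $Z$ is uniform on $[q]^p$. A split is a condition $Z_j\le k$ or $Z_j>k$, with $1\le k<q$. We denote by $\mathcal H_D$ the non-empty subsets of $[q]^p$ defined by at least one and at most $D$ splits.

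Unless stated otherwise, all functions are functions of $Z$, with the $L^2$ norm and inner product. We write $f[H]=\mathbb E[f\,|\,Z\in H]$. As the model has an intercept, we take $m$ centered. The theoretical rule attached to $H$ is then
$$g_H=\frac{m[H]}{1-\mathbb P(H)}\big(\mathbb 1_H-\mathbb P(H)\big).$$

**Rule aggregation.** The centered aggregates form the closed convex cone
$$\mathcal C_D(m)=\Big\{\sum_{H\in\mathcal H_D}\beta_H\,g_H:\ \beta_H\ge0\Big\}.$$
The selection, post-treatment, and ridge penalty of SIRUS only affect which element of the cone is chosen. Up to a constant, the cone also contains every function $\sum_H w_H\,m[H]\mathbb 1_H$ with $w_H\ge0$. This includes the population versions of forests and of Node harvest built on $\mathcal H_D$.

**Predictivity.** The largest proportion of the variance of $m$ that an aggregate can explain is
$$R_D(m)=1-\min_{f\in\mathcal C_D(m)}\frac{\|m-f\|^2}{\|m\|^2}.$$
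Let $\mathcal V_d$ be the space of centered sums of functions of $d$ coordinates of $Z$. It is the span of the centered indicators of $\mathcal H_d$. For $1\le d\le\min(p,D)$, we study
$$\rho(p,q,d,D)=\inf_{m\in\mathcal V_d\setminus\{0\}}R_D(m).$$
With unconstrained coefficients on the indicators, this quantity would be $1$.

## 3 Examples

**A masked interaction.** Take $q=2$, let $\xi_j=2Z_j-3\in\{-1,1\}$, and consider
$$m=\xi_1(1+\xi_2+\dots+\xi_p).$$
Table 1 lists all its non-zero rules of depth at most two.

| If | then | else |
|---|---|---|
| $\xi_1=1$ | $1$ | $-1$ |
| $\xi_1=1$ and $\xi_j=1$ | $2$ | $-2/3$ |
| $\xi_1=-1$ and $\xi_j=1$ | $-2$ | $2/3$ |

*Table 1: The rules of $m$, for $j=2,\dots,p$.*

Each rule is non-decreasing in $\xi_1$, and hence so is every aggregate. Yet, for large $p$, the function $m$ decreases in $\xi_1$ on nearly half of the input space. By Lemma 2 below, the best aggregate is $\frac2p\xi_1\sum_{j\ge2}(1+\xi_j)$, and $R_2(m)=4(p-1)/p^2$. This is $36\%$ for $p=10$, and less than $4\%$ for $p=100$.

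**Default settings.** SIRUS uses $q=10$ and $D=2$. For these values, Theorem 1 below gives
$$\frac1{643\,(p-1)}\le\rho(p,10,2,2)\le\frac1{328\,(p-1)}.$$
With two inputs, the rule indicators span all functions on the $10\times10$ grid. Nevertheless, for some of these functions, no aggregate explains more than $0.31\%$ of the variance.

## 4 Theoretical Analysis

We set
$$\Phi(\kappa)=\frac{4\kappa}{(1+\kappa)^2},\qquad N=\binom{p-1}{d-1},\qquad \gamma=\max(2d-D,0).$$
The first result treats rules of fixed depth.

**Theorem 1.** *Assume (A1).*

*(i) For all $q\ge2$ and $1\le d\le\min(p,D)$,*
$$\frac{1}{Nq^{2\gamma}}\le\rho(p,q,d,D)\le4\cdot14^d\binom{D-1}{d-1}^2\frac{1}{Nq^{2\gamma}}.$$

*(ii) Suppose that $q$ is even or $d=1$, and let $\kappa_0=N\cot^2\!\big(\tfrac{\pi}{2q}\big)\big(\tfrac{q^2-1}{3}\big)^{d-1}$. Then*
$$\Phi\Big(\kappa_0\big(2\cos^2\tfrac{\pi}{2q}\big)^{d-1}\Big)\le\rho(p,q,d,d)\le\Phi(\kappa_0).$$
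*In particular, $\rho(p,q,1,1)=\sin^2(\pi/q)$ and $\rho(p,2,d,d)=4N/(N+1)^2$.*

Each split beyond $d$ gains a factor of order $q^2$, up to depth $2d$. In contrast, no fixed depth removes the factor $p^{d-1}$. The lower bounds are obtained with a rescaled forest whose splits and weights ignore $m$. In the two exact cases, optimizing the weights therefore brings no improvement in the worst case.

A rule with $m[H]=0$ receives a random sign in a finite sample, which enlarges the cone. The upper bounds survive this effect.

**Proposition 1.** *Let $\bar\rho$ be one of the upper bounds of Theorem 1, and let $\varepsilon>0$. There is a non-zero $m\in\mathcal V_d$ with the following property. Let $\hat m_n$ be any intercept plus non-negative combination of empirical rules of depth at most $D$, cut at the empirical quantiles of an i.i.d. sample of size $n$. Then, almost surely,*
$$\liminf_{n\to\infty}\|\hat m_n(\mathbf X)-m\|^2\ge(1-\bar\rho-\varepsilon)\|m\|^2.$$

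Our main result determines how deep the rules must be for pairwise models.

**Theorem 2.** *Assume (A1).*

*(i) There are a constant $c_q>0$, depending only on $q$, and an absolute constant $C$ such that, for all $p,D\ge2$,*
$$c_q\min\Big(1,\frac{D^2}p\Big)\le\rho(p,q,2,D)\le C\min\Big(1,\frac{D^2}p\Big).$$

*(ii) If $2\le D_p\le p$, then $\rho(p,2,2,D_p)\to1$ as $p\to\infty$ if and only if $D_p/p\to1$.*

For binary inputs, there are thus two thresholds. Depth of order $\sqrt p$ guarantees a constant proportion of the variance, whereas guaranteeing almost all of it requires rules that involve almost all the variables.

The forest used for Theorem 1 only gives the order $D/p$. To reach $D^2/p$, we build rules from singular vectors of the interaction matrix, through a random rounding that keeps the main effects balanced. The proof borrows two ideas: the block tridiagonal form of an operator (Weiss, 1980; Patnaik et al., 2019), and the forward-backward martingale decomposition of Lyons and Zheng (1988).

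Finally, the loss is not limited to specially designed functions. For $m\in\mathcal V_2$, write $m=m_1+m_2$ for its orthogonal decomposition into an additive part and pure pairwise interactions.

**Theorem 3.** *Assume (A1), and fix $q$ and $\alpha\in(0,1)$. Let $m_1$ and $m_2$ be independent, centered, isotropic Gaussian vectors in their respective spaces, with $\mathbb E\|m_1\|^2=\alpha$ and $\mathbb E\|m_2\|^2=1-\alpha$. Then, as $p\to\infty$,*
$$R_2(m)=\alpha+O_{\mathbb P}(p^{-1/4}).$$

For $q=2$ and $\alpha=0$, Lemma 3 below gives $R_2(m)=1$. In high dimension, adding main effects that carry $1\%$ of the variance therefore lowers the explained proportion from $100\%$ to about $1\%$.

## 5 Conclusion

Non-negative weights keep each rule consistent with the averages it displays. However, these averages mix main effects with interactions, and the main effects can fix the sign of almost every rule. We have measured the resulting loss and found the depth needed to limit it in pairwise models.

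The analysis suggests fitting main effects first, as in the two-stage procedure of Echarghaoui and Tibshirani (2025). By Lemma 3, single-variable rules of depth two recover $m_1$ exactly. Rules that display averages of the residual $m_2$ then recover $m_2$ exactly, with non-negative weights and depth four (depth two if $q=2$).

Our lower bounds on $\rho$ allow arbitrarily many rules, so they are not guarantees for a short list. We also do not claim that the constraint explains the "Abalone" results. The depth threshold for $d\ge3$ and the dependence of $c_q$ on $q$ remain open.

---

# Supplementary Material

## 1 Preliminary Lemmas

For centered $f$, the inner product $\langle f,g_H\rangle$ is a positive multiple of $f[H]m[H]$. Our first lemma says that the best aggregate is the function of least variance that overstates the effect of every rule.

**Lemma 1.** *The quantity $R_D(m)\|m\|^2$ is the minimum of $\|f\|^2$ over the centered $f$ such that $f[H]m[H]\ge m[H]^2$ for all $H\in\mathcal H_D$.*

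*Proof.* Let $f^\star$ be the projection of $m$ on $\mathcal C_D(m)$. Then $\langle m-f^\star,f^\star\rangle=0$, so $\|f^\star\|^2=R_D(m)\|m\|^2$. The constraints read $\langle f-m,g_H\rangle\ge0$, and $f^\star$ satisfies them. Any other feasible $f$ has $\langle f,f^\star\rangle\ge\langle m,f^\star\rangle=\|f^\star\|^2$, whence $\|f\|\ge\|f^\star\|$. ∎

Upper bounds follow from the Cauchy–Schwarz inequality. If $r\neq0$ and $\langle f,r\rangle\ge0$, then
$$\|m-f\|\ge-\langle m,r\rangle/\|r\|.\tag{1}$$
When $r$ is centered and $r[H]m[H]\ge0$ on $\mathcal H_D$, this applies to every $f\in\mathcal C_D(m)$.

**Lemma 2.** *Let $u,v$ be centered and orthogonal, with $|v[H]|\le|u[H]|$ for all $H\in\mathcal H_D$. If $\kappa=\|v\|^2/\|u\|^2\ge1$, then $R_D(u+v)\le\Phi(\kappa)$.*

*Proof.* Take $m=u+v$ and $r=u-v$. Then $r[H]m[H]=u[H]^2-v[H]^2\ge0$, and (1) gives $\|m-f\|\ge\frac{\kappa-1}{\kappa+1}\|m\|$ on the cone. Finally, $1-(\frac{\kappa-1}{\kappa+1})^2=\Phi(\kappa)$. ∎

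The next lemma uses the classical estimate of Kantorovich (1948). The case $\kappa=1$ corresponds to rescaling a frame into a tight one (Kutyniok et al., 2012).

**Lemma 3.** *Let $K$ be a non-negative combination of conditional expectations with respect to partitions into sets of $\mathcal H_D$. Then $Km\in\mathcal C_D(m)$. If $K$ preserves $\mathcal V_d$ and has spectrum in $[\lambda,\kappa\lambda]$ on it, with $\lambda>0$, then $\rho(p,q,d,D)\ge\Phi(\kappa)$.*

*Proof.* For such a partition $\mathcal A$, we have $\mathbb E[m|\mathcal A]=\sum_{H\in\mathcal A}(1-\mathbb P(H))g_H$. Since $K$ is self-adjoint, $\|m-\frac{2}{\lambda(1+\kappa)}Km\|\le\frac{\kappa-1}{\kappa+1}\|m\|$ on $\mathcal V_d$. ∎

## 2 Proof of Theorem 1: Fixed Depth

For a centered function $h$ on $[q]$, let $F(k)=\sum_{z\le k}h(z)$, so that $F(0)=F(q)=0$. Then $q\|h\|^2=\sum_k(F(k)-F(k-1))^2$. As a quadratic form in $F$, this has eigenvectors and eigenvalues
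$$k\mapsto\sin(i\pi k/q)\quad\text{and}\quad4\sin^2\tfrac{i\pi}{2q},\qquad i=1,\dots,q-1.\tag{2}$$

**Lower bounds.** On one coordinate, let $T$ be the average of the conditional expectations given $\mathbb 1_{Z_j\le k}$, with weights $6k(q-k)/(q(q^2-1))$. These weights sum to one. Since $\|\mathbb E[h|\mathbb 1_{Z_j\le k}]\|^2=F(k)^2/(k(q-k))$, we get
$$\langle h,Th\rangle=\frac6{q(q^2-1)}\sum_kF(k)^2.$$
By (2), the extreme eigenvalues of $T$ on centered functions are
$$\lambda_-=\frac{3}{2(q^2-1)\cos^2\frac\pi{2q}}\ge\frac1{q^2},\qquad\lambda_+=\frac{3}{2(q^2-1)\sin^2\frac\pi{2q}}\le1.$$

For each $S\subset[p]$ of size $d$, fix $S'\subset S$ of size $\gamma$. With $T_j$ acting on coordinate $j$, set
$$K=\sum_{|S|=d}\Big(\prod_{j\in S'}T_j\Big)\mathbb E[\,\cdot\,|Z_S].$$
The partitions involved use at most $\gamma+2(d-\gamma)\le D$ splits per cell.

The space $\mathcal V_d$ is the orthogonal sum of the ANOVA spaces indexed by sets $A$ with $1\le|A|\le d$. On such a space, the summand $S$ vanishes unless $S\supset A$. Otherwise, it preserves the space and has spectrum in $[\lambda_-^\gamma,1]$. When $D=d$, this improves to $[\lambda_-^d,\lambda_+]$. Between $1$ and $N$ sets $S$ contain $A$.

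Lemma 3 thus applies with $\kappa=Nq^{2\gamma}$, and with $\kappa=N\lambda_+/\lambda_-^d$ when $D=d$. Since $\Phi(\kappa)\ge1/\kappa$, both lower bounds follow.

**Upper bound in (i), for $d\ge2$.** Let $a$ and $b$ be the centered functions on $[q]$ whose partial sums are
$$U(k)=\min(k,q-k)\quad\text{and}\quad W(k)=(-1)^{U(k)}U(k).$$
We have $|a|\le1$. Summing odd squares gives $\|b\|^2=(q^2-1)/3$ for even $q$, and $\|b\|^2=(q-1)(q-2)/3$ for odd $q$. In both cases, $\|b\|^2\ge q^2/14$.

If the interval $I$ is defined by one split, then $|b[I]|=|a[I]|$. For any interval $I=(k,l]$, we have $|b[I]|\le q|a[I]|$. Indeed, $|W(l)-W(k)|$ is at most $q$, and vanishes when the integer $U(l)-U(k)$ does. Define
$$u=\binom{D-1}{d-1}q^{d-\gamma}a(Z_1),\qquad v=b(Z_1)\sum_{\substack{S\subset\{2,\dots,p\}\\|S|=d-1}}\ \prod_{j\in S}b(Z_j).$$
These functions are orthogonal.

A term of $v$ has a non-zero average on $H\in\mathcal H_D$ only if $H$ constrains all its $d$ variables. This holds for at most $\binom{D-1}{d-1}$ terms. In each of them, at most $\min(D-d,d)=d-\gamma$ variables carry more than one split. Hence $|v[H]|\le|u[H]|$, and
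$$\kappa=\frac{\|v\|^2}{\|u\|^2}\ge14^{-d}\binom{D-1}{d-1}^{-2}Nq^{2\gamma}.$$
We conclude with $\rho\le4/\kappa$, which follows from Lemma 2 if $\kappa\ge1$ and is trivial otherwise.

**Upper bound in (ii).** The case $d=1$, $q=2$ is trivial. Otherwise, let $a_1$ and $b_1$ have partial sums $\sin(\pi k/q)$ and $(-1)^{k+1}\sin(\pi k/q)$. These are the eigenvectors $i=1$ and $i=q-1$ in (2). Therefore $\|b_1\|^2/\|a_1\|^2=\cot^2\frac\pi{2q}$, and $a_1\perp b_1$ when $q\ge3$.

Take $u=a_1(Z_1)$, and replace $b(Z_1)$ by $b_1(Z_1)$ in $v$. Then $u\perp v$. Since $D=d$, at most one term of $v$ has a non-zero average on $H$, and each of its variables carries exactly one split. Thus $|v[H]|\le|u[H]|$, and Lemma 2 applies with $\kappa=\kappa_0$.

The two bounds of (ii) coincide when $q=2$ or $d=1$, and $\Phi(\cot^2x)=\sin^22x$. Lastly, the upper bound of (i) for $d=1$ follows from $\sin^2(\pi/q)\le\pi^2/q^2$ if $D=1$, and is trivial if $D\ge2$. ∎

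## 3 Proof of Proposition 1: Empirical Rules

We may assume $\bar\rho<1$. The previous section provides a pair $(u,v)$ as in Lemma 2, with $\Phi(\kappa)\le\bar\rho$. Multiply $v$ by a factor slightly below one, so that $\kappa\geq1$ and $\Phi(\kappa)\le\bar\rho+\varepsilon$. For $m=u+v$ and $r=u-v$, the numbers $m[H]$ and $r[H]$ now have the same sign and vanish together.

Let $\hat Z$ be the analogue of $Z$ for the empirical quantiles. Almost surely, the probability $\pi_n$ that $\hat Z\ne Z$ at a new input tends to zero. By the uniform law of large numbers over hyperrectangles, the difference between the two outputs of each empirical rule tends to $m[H]/(1-\mathbb P(H))$.

For large $n$, we therefore have $\hat m_n=F_n(\hat Z)$, where $F_n=c+\sum_H\alpha_H\mathbb 1_H$ and $\alpha_Hr[H]\ge0$ for all $H$. Then $\langle F_n(Z),r\rangle\ge0$, and (1) gives
$$\|F_n(Z)-m\|^2\ge(1-\Phi(\kappa))\|m\|^2.$$
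Moreover, $\|F_n(\hat Z)-F_n(Z)\|\le2q^{p/2}\sqrt{\pi_n}\,\|F_n(Z)\|$. Hence $\|\hat m_n-m\|\ge(1-o(1))\|F_n(Z)-m\|-o(1)$. ∎

## 4 Proof of Theorem 2 (i): Depth $\sqrt p$

The upper bound is contained in Theorem 1. The lower bound rests on the following inequality.

**Proposition 2.** *There are constants $C_1,C_2$, depending only on $q$, with the following property. Let $D\ge C_1\sqrt p$ and $m\in\mathcal V_2$. If $f$ is centered and $|m[H]|\le|f[H]|$ for all $H\in\mathcal H_D$, then $\|m_2\|^2\le C_2\|f\|^2$.*

**Reduction to Proposition 2.** Let $f$ be the minimizer in Lemma 1, so that $|m[H]|\le|f[H]|$ on $\mathcal H_D$. The sets $\{Z_j=z\}$ belong to $\mathcal H_2$, and thus
$$\|m_1\|^2=\sum_j\|\mathbb E[m|Z_j]\|^2\le\sum_j\|\mathbb E[f|Z_j]\|^2\le\|f\|^2.$$

Let $k=\min(p,\lfloor D^2/C_1^2\rfloor)$. If $k<2$, then $D$ is bounded, and the bound $\rho\ge1/(pq^4)$ of Theorem 1 suffices. Otherwise, apply Proposition 2 in dimension $k$ to $\mathbb E[m|Z_S]$ and $\mathbb E[f|Z_S]$. Averaging over all $S$ of size $k$, the ANOVA decomposition gives
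$$\frac{k(k-1)}{p(p-1)}\|m_2\|^2\le C_2\frac kp\|f\|^2.$$
Thus $R_D(m)\ge(1+C_2\frac{p-1}{k-1})^{-1}$, which has the required order. It remains to prove Proposition 2.

**Notation.** Let the coordinates of $\phi:[q]\to\mathbb R^{q-1}$ be an orthonormal basis of the centered functions on $[q]$. Then $|\phi(z)|^2=q-1$. We consider vectors $y=(y_1,\dots,y_p)$ made of $p$ blocks in $\mathbb R^{q-1}$. The support of $y$ is its set of non-zero blocks, and $|y|_0$ is its size.

Every function $h$ of $Z$ is a unique polynomial $h(y)$, affine in each block, evaluated at $y_j=\phi(Z_j)$. Its squared coefficients sum to $\|h\|^2$. We call $y$ a *cell point* if each block is $0$ or some $\phi(z)$. For such a point, $h(y)$ is the average of $h$ over the set that fixes the corresponding coordinates. The assumption of Proposition 2 therefore implies
$$|m(y)|\le|f(y)|\quad\text{for all cell points with }2|y|_0\le D.\tag{3}$$

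Write $f(y)=a\cdot y+\tilde f(y)$, where $\tilde f$ only has monomials of degree at least two. Then $\|f\|^2=|a|^2+\|\tilde f\|^2$. We order the variables so that $|a_1|\ge\dots\ge|a_p|$.

By averaging over random bipartitions, we can split the variables into two groups so that the interactions between the groups carry at least half of $\|m_2\|^2$. Let $E'$ and $E''$ be the spaces of vectors supported on the two groups. These interactions define a matrix $B:E''\to E'$ with
$$\|B\|_F^2\ge\tfrac12\|m_2\|^2,\qquad y'\cdot By''=m(y'+y'')-m(y')-m(y'').\tag{4}$$

**Step 1: choice of directions.** We look for directions that capture $B$, most of which avoid the large blocks of $a$.

**Lemma 4.** *There are orthonormal families $(u_i)$ in $E'$ and $(v_i)$ in $E''$, and numbers $t_i$, such that $|a_j|\le t_i$ on the supports of $u_i$ and $v_i$, and*
$$\sum_it_i^2\le14q|a|^2,\qquad\sum_i(u_i\cdot Bv_i)^2\ge\tfrac13\|B\|_F^2.$$

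*Proof.* Let $\tilde B=B+B^\top$ act on $E'\oplus E''$, and let $G_s$ be the space of vectors supported on the blocks $j\le3^s$. Define
$$F_0=\{0\},\qquad F_s=F_{s-1}+\tilde BF_{s-1}+G_s.$$
By induction, $\dim F_s\le q3^{s+1}$, and $F_s$ is the sum of its intersections with $E'$ and $E''$. The orthogonal complement $L_s$ of $F_{s-1}$ in $F_s$ therefore splits as $L_s'\oplus L_s''$. The spaces $L_s$ decompose $E'\oplus E''$.

Let $\theta_s=|a_{3^{s-1}}|$, taken as zero if the index exceeds $p$. Since $L_s\perp G_{s-1}$ for $s\ge2$, we have $|a_j|\le\theta_s$ on the support of any vector of $L_s$. By monotonicity, $\sum_s3^{s-1}\theta_s^2\le\frac32|a|^2$, so
$$\sum_s\theta_s^2\dim L_s\le14q|a|^2.$$

As $\tilde BL_s\subset F_{s+1}$, the submatrix of $B$ between $L_s'$ and $L_t''$ vanishes when $|s-t|\ge2$. One of the three remaining diagonals carries at least a third of $\|B\|_F^2$. Take the pairs of singular vectors of the submatrices on this diagonal, with $t_i=\theta_{\min(s,t)}$. Each submatrix contributes at most $\dim L_{\min(s,t)}$ pairs, which gives the bound on $\sum_it_i^2$. ∎

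**Step 2: independent rounding.** We call $w$ *roundable* if $|w_j|\le q^{-1/2}$ for all $j$. Let $\mu_w$ be the law of the cell point with independent blocks such that
$$\mathbb P(y_j=\phi(z))=\frac{\sqrt q\,|w_j|+w_j\cdot\phi(z)}q,\qquad\mathbb P(y_j=0)=1-\sqrt q\,|w_j|.$$
Then $\mathbb Ey_j=w_j$ and $\mathbb Ey_jy_j^\top\preceq2\sqrt q\,|w_j|I$. For a function $h$ of $y$, let $h=\sum_{T\subset[p]}h_T$ be its ANOVA decomposition under $\mu_w$, and set
$$Q_w(h)=\sum_T2^{|T|}\,\mathbb E_{\mu_w}h_T^2.$$
If $h$ is affine in each block, this decomposition is its Taylor expansion at $w$. Denoting by $\nabla_Th$ the tensor of mixed derivatives with one derivative in each block of $T$, we get
$$Q_w(h)\le\sum_T|\nabla_Th(w)|^2\prod_{j\in T}\big(4\sqrt q\,|w_j|\big).\tag{5}$$

A family $(w_i)$ of vectors, with blocks $w_{i,j}$, is called *$\Lambda$-Bessel* if $\sum_i(w_i\cdot x)^2\le\Lambda^2|x|^2$ for all $x$.

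**Lemma 5.** *For a $\Lambda$-Bessel family of roundable vectors, $\sum_iQ_{w_i}(\tilde f)\le C(q,\Lambda)\|\tilde f\|^2$.*

*Proof.* We have $|w_i|\le\Lambda$ and $\sum_i|w_{i,j}|^2\le q\Lambda^2$. Let $|T|=l$. Expanding $|w_i|^{2l}$, and then using Cauchy–Schwarz on two of the blocks, we obtain
$$\prod_{j\in T}|w_{i,j}|\le\frac{\Lambda^l}{\sqrt{l!}},\qquad\sum_i\prod_{j\in T}|w_{i,j}|\le\frac{q\Lambda^l}{\sqrt{(l-2)!}}\quad\text{if }l\ge2.\tag{6}$$

A homogeneous multilinear polynomial $h$ of degree $k\ge1$ can be written $h(w)=\langle M,w^{\otimes k}\rangle$, with $M$ symmetric and $|M|^2=\|h\|^2/k!$. The Bessel property in one factor gives
$$\sum_ih(w_i)^2\le\Lambda^{2k}\|h\|^2/k!.\tag{7}$$

Let $\tilde f_k$ be the part of degree $k$ of $\tilde f$. By Cauchy–Schwarz,
$$|\nabla_T\tilde f(w)|^2\le\sum_{k\ge0}2^{k+1}|\nabla_T\tilde f_{l+k}(w)|^2.$$
We insert this in (5) and sum over $i$.

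The terms with $k=0$ are coefficients of $\tilde f$. They vanish for $l<2$, and for $l\ge2$ we use the second bound of (6). For $k\ge1$, we use the first bound of (6) and apply (7) to each entry of $\nabla_T\tilde f_{l+k}$. Over all $T$ of size $l$, the squared norms of these entries sum to $\binom{l+k}l\|\tilde f_{l+k}\|^2\le2^{l+k}\|\tilde f\|^2$. The lemma follows with
$$C(q,\Lambda)=2q\sum_{l\ge2}\frac{(4\sqrt q\Lambda)^l}{\sqrt{(l-2)!}}+2\sum_{l\ge0}\frac{(8\sqrt q\Lambda)^l}{\sqrt{l!}}\sum_{k\ge1}\frac{(4\Lambda^2)^k}{k!}<\infty.\qquad∎$$

**Step 3: balanced rounding.** Lemma 5 does not extend to the linear part of $f$, which fluctuates too much under $\mu_w$. We remove these fluctuations at the cost of a constant factor in the other estimates.

**Lemma 6.** *Let $w$ be roundable, with $|a_j|\le t$ on its support. There is a law $\nu_w$ on cell points supported within the support of $w$ such that, $\nu_w$-almost surely,*
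$$|a\cdot(y-w)|\le4\sqrt q\,t,\qquad|y|_0\le C_0\big(1+\sqrt{qp}\,|w|\big),$$
*and $\int h^2d\nu_w\le C_0Q_w(h)$ for every function $h$. The constant $C_0$ is absolute.*

*Proof.* Let $(\eta_s)_{0\le s\le2}$ start from $\mu_w$ and resample each block independently at rate one. This chain is stationary and reversible, and its generator satisfies $\mathcal Lh_T=-|T|h_T$.

*A maximal inequality.* Let $M_s=h(\eta_s)-h(\eta_0)-\int_0^s\mathcal Lh(\eta_r)\,dr$, and let $\bar M$ be the same martingale for the reversed chain. Both have terminal variance $4\sum_T|T|\,\mathbb Eh_T^2\le4Q_w(h)$. Outside jump times,
$$2\big(h(\eta_s)-h(\eta_0)\big)=M_s+\bar M_{2-s}-\bar M_2.$$
Doob's inequality gives, with an absolute constant $C$,
$$\mathbb E\sup_{s\le2}h(\eta_s)^2\le C\,Q_w(h).\tag{8}$$

*Reaching a balanced point.* Let $A(y)=a\cdot(y-w)$ and $b=2\sqrt q\,t$. Under $\mu_w$, $A$ is a sum of independent centered terms, each with range at most $b$. Let $\sigma^2$ be its variance. We claim that the chain visits $\{|A|\le2b\}$ with probability at least $1/1600$.

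If $\sigma\le b$, this follows from Chebyshev's inequality at time zero. Otherwise, $\mathbb EA^4\le3\sigma^4+b^2\sigma^2\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|A|\ge\sigma/2$. Put $\zeta=A(\eta_0)A(\eta_2)$. The transition operator at time $2$ multiplies each component $h_T$ by $e^{-2|T|}$, so
$$\mathbb E\zeta=e^{-2}\sigma^2,\qquad\mathbb E|\zeta|\ge(\mathbb E|A|)^2\ge\sigma^2/4.$$
Thus $\mathbb E\max(-\zeta,0)\ge\sigma^2/20$. Since $\mathbb E\zeta^2\le4\sigma^4$, Cauchy–Schwarz yields $\mathbb P(\zeta<0)\ge1/1600$. On this event, $A(\eta_s)$ changes sign through jumps of size at most $b$, which proves the claim.

*Definition of $\nu_w$.* Let $\nu$ be the law of the first visited point of $\{|A|\le2b\}$, given that there is one. By (8), $\int h^2d\nu\le1600\,C\,Q_w(h)$.

Under $\mu_w$, the size $|y|_0$ is a sum of independent Bernoulli variables with total mean at most $\sqrt{qp}\,|w|$. Hence $Q_w(|\cdot|_0)\le(1+\sqrt{qp}\,|w|)^2$. By Markov's inequality, the required bound on $|y|_0$ has $\nu$-probability at least $1/2$ if $C_0$ is large. We obtain $\nu_w$ by conditioning $\nu$ on this event. ∎

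**Step 4: control of the bias.** The mean of $\nu_w$ need not be $w$. We make the error relatively small by scaling the directions by a large factor $\tau\ge1$.

Split $u_i=u_i^\flat+u_i^\sharp$, where $u_i^\sharp$ keeps the blocks of norm above $1/(\tau\sqrt q)$. There are at most $q\tau^2$ such blocks, so
$$\sum_i(u_i^\sharp\cdot x)^2\le q\tau^2\sum_{i,j}(u_{i,j}\cdot x_j)^2\le q\tau^2|x|^2.$$
Consequently, $(\tau u_i^\flat)$ and $(u_i^\sharp/\sqrt q)$ are Bessel families of roundable vectors, with constants depending only on $q$ and $\tau$.

Draw $y_i^\flat$ from $\nu_{\tau u_i^\flat}$, with $t=t_i$, and draw $y_i^\sharp$ from $\mu_{u_i^\sharp/\sqrt q}$. Set
$$\bar u_i=\tau^{-1}\mathbb Ey_i^\flat+\sqrt q\,\mathbb Ey_i^\sharp=u_i+\Delta_i',$$
and define $\bar v_i=v_i+\Delta_i''$ in the same way. Only $y_i^\flat$ contributes to $\Delta_i'$. Lemma 6 and (5), applied to $h(y)=x\cdot(y-\tau u_i^\flat)$, give for all $x$
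$$(x\cdot\Delta_i')^2\le\delta\sum_j|u_{i,j}|\,|x_j|^2,\qquad\text{where }\delta=4\sqrt q\,C_0/\tau.$$
The same bound holds for $\Delta_i''$, with $v_i$ in place of $u_i$. It follows that
$$\sum_i(\Delta_i'\cdot Bv_i)^2\le\delta\sum_i|Bv_i|^2\le\delta\|B\|_F^2,$$
and likewise $\sum_i(u_i\cdot B\Delta_i'')^2\le\delta\|B\|_F^2$. Let $B_{jk}$ be the submatrix of $B$ for the blocks $j$ and $k$. Applying the bound twice,
$$\sum_i(\Delta_i'\cdot B\Delta_i'')^2\le\delta^2\sum_{j,k}\|B_{jk}\|_F^2\sum_i|u_{i,j}||v_{i,k}|\le q\delta^2\|B\|_F^2.$$
By Lemma 4 and the triangle inequality, we can fix $\tau$, depending only on $q$, such that
$$\sum_i(\bar u_i\cdot B\bar v_i)^2\ge\tfrac14\|B\|_F^2.\tag{9}$$

**Step 5: conclusion.** From now on, $C$ denotes constants depending only on $q$. The number $\bar u_i\cdot B\bar v_i$ is a combination, with bounded coefficients, of four terms $\mathbb E[y_i'\cdot By_i'']$. Here, $y_i'$ is the rounding of $w_i'\in\{\tau u_i^\flat,\ u_i^\sharp/\sqrt q\}$, and $y_i''$ is an independent rounding of $w_i''\in\{\tau v_i^\flat,\ v_i^\sharp/\sqrt q\}$.

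Fix one of the four choices. We have
$$|y_i'|_0\le C\sqrt p,\qquad|a\cdot y_i'|\le|a\cdot w_i'|+Ct_i,\qquad\mathbb Eh(y_i')^2\le C\,Q_{w_i'}(h),$$
and the same for $y_i''$. For the $\flat$ parts, this is Lemma 6. For the $\sharp$ parts, it holds because their law is $\mu_{w_i'}$ and their support has bounded size. As $w_i'$ and $w_i''$ have disjoint supports, applying the last bound to each variable in turn gives
$$\mathbb Eh(y_i'+y_i'')^2\le C\,Q_{w_i'+w_i''}(h).$$

Choose $C_1$ large enough for (3) to apply to $y_i'$, $y_i''$, and $y_i'+y_i''$. Then, by (4),
$$\big(\mathbb E[y_i'\cdot By_i'']\big)^2\le C\Big((a\cdot w_i')^2+(a\cdot w_i'')^2+t_i^2+Q_{w_i'}(\tilde f)+Q_{w_i''}(\tilde f)+Q_{w_i'+w_i''}(\tilde f)\Big).$$
The families $(w_i')$, $(w_i'')$, and $(w_i'+w_i'')$ are roundable and $C$-Bessel. By Lemmas 4 and 5, the sum over $i$ is at most $C(|a|^2+\|\tilde f\|^2)=C\|f\|^2$. Together with (9) and (4), this proves Proposition 2. ∎

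## 5 Proof of Theorem 2 (ii): Full Recovery

**Sufficiency.** For $q=2$, the operator $K=\sum_{|S|=D}\mathbb E[\,\cdot\,|Z_S]$ uses rules of depth $D$. Its eigenvalues on $\mathcal V_2$ are $\binom{p-1}{D-1}$ and $\binom{p-2}{D-2}$. Lemma 3 gives $\rho\ge\Phi(\frac{p-1}{D-1})$, which tends to one if $D/p\to1$.

**Necessity.** Fix $\delta\in(0,1)$, and let $N=p-1$ and $k=\lfloor\delta N\rfloor$. As $\rho$ is non-decreasing in $D$, it suffices to prove that $\limsup\rho(p,2,2,k+1)<1$.

We first choose a polynomial. Fix $c>\sqrt{\delta/(1-\delta)}$, let $\varphi$ be the $\mathcal N(0,\delta)$ density, and set
$$\omega(x)=\Big(c+\frac{x-c}\delta\Big)\varphi(x-c).$$
Then $\omega'(0)=\frac{\varphi(c)}\delta\big(1-c^2\frac{1-\delta}\delta\big)<0$, so $\int_{-\varepsilon}^\varepsilon x\omega(x)\,dx<0$ for small $\varepsilon$.

The symmetric measure $|x|(|\omega(x)|+|\omega(-x)|)\,dx$ has Gaussian tails, so polynomials are dense in its $L^2$ space. Approximating $\mathbb 1_{[-\varepsilon,\varepsilon]}$ by an even polynomial $P$, we obtain an odd polynomial $\Psi(x)=xP(x)^2$ with $\int\Psi\omega<0$.

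Let $\mathcal A\psi(x)=\frac12\big(\psi(x+N^{-1/2})+\psi(x-N^{-1/2})\big)$. On odd polynomials of degree at most $\deg\Psi$, we have $\mathcal A=I+O(1/N)$. Hence $\psi_N=\mathcal A^{-(N-k)}\Psi$ has bounded coefficients for large $N$. With the signs $\xi_j=2Z_j-3$, define $S_l=\xi_2+\dots+\xi_{l+1}$, $c_N=\lfloor c\sqrt N\rfloor$, and
$$m=\xi_1\,\frac{c_N+S_N}{\sqrt N},\qquad r=\xi_1\,\psi_N\Big(\frac{c_N+S_N}{\sqrt N}\Big).$$
Both functions are centered and have bounded norms.

If $H\in\mathcal H_{k+1}$ leaves $\xi_1$ free, then $m[H]=0$. Otherwise, $H$ fixes $\xi_1$ and $l\le k$ other signs. For some $x\in N^{-1/2}\mathbb Z$, we then have
$$m[H]\,r[H]=x\,\mathcal A^{N-l}\psi_N(x)=x\,\mathcal A^{k-l}\Psi(x)\ge0.$$
The inequality holds because $\mathcal A$ preserves the odd functions that are non-negative on the positive points of this lattice.

Finally, by exchangeability, we may replace $S_N$ by $\frac NkS_k$ in the factor $m$ of $\langle m,r\rangle$. Conditioning on $S_k$, and using the convergence of moments in the central limit theorem,
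$$\langle m,r\rangle=\mathbb E\Big[\Psi\Big(\frac{c_N+S_k}{\sqrt N}\Big)\frac{c_N+\frac NkS_k}{\sqrt N}\Big]\longrightarrow\int\Psi\omega<0.$$
By (1), $R_{k+1}(m)$ stays bounded away from one. ∎

## 6 Proof of Theorem 3: Gaussian Models

By Lemma 3, $m_1=\sum_j\mathbb E[m|Z_j]$ belongs to $\mathcal C_2(m)$. Therefore $R_2(m)\|m\|^2\ge\|m_1\|^2$.

For the converse, let $\varepsilon=p^{-1/4}$, and write $m_2=\sum_{j<k}m_{jk}$ for the ANOVA decomposition. We call a pair $\{j,k\}$ *visible* if $|m_{jk}[H]|>\varepsilon|m_1[H]|$ for some $H\in\mathcal H_2$ that constrains both variables. Define
$$f=(1+\varepsilon)\Big(m_1+\sum_{\{j,k\}\text{ visible}}m_{jk}\Big).$$
If $H$ constrains a single variable or a visible pair, then $f[H]=(1+\varepsilon)m[H]$. Otherwise, $f[H]=(1+\varepsilon)m_1[H]$, while $m[H]=\theta\,m_1[H]$ for some $\theta\in[1-\varepsilon,1+\varepsilon]$. In both cases, $f[H]m[H]\ge m[H]^2$. Lemma 1 gives
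$$R_2(m)\|m\|^2\le(1+\varepsilon)^2\Big(\|m_1\|^2+\sum_{\{j,k\}\text{ visible}}\|m_{jk}\|^2\Big).$$

In the rest of the proof, constants depend on $q$ and $\alpha$. Each pair is constrained by fewer than $4q^2$ sets $H$. For each of them, $|m_{jk}[H]|\le q\|m_{jk}\|$, and $m_1[H]$ is a Gaussian variable independent of $m_{jk}$, with variance at least $c/p$. Given $m_{jk}$, the pair is therefore visible with probability at most $C\sqrt p\,\|m_{jk}\|/\varepsilon$. Since $\mathbb E\|m_{jk}\|^3\le Cp^{-3}$,
$$\mathbb E\sum_{\{j,k\}\text{ visible}}\|m_{jk}\|^2\le Cp^2\cdot\frac{\sqrt p}{\varepsilon}\cdot p^{-3}=Cp^{-1/4}.$$
The result follows from Markov's inequality, together with $\|m_1\|^2=\alpha+O_{\mathbb P}(p^{-1/2})$ and $\|m\|^2=1+O_{\mathbb P}(p^{-1/2})$. ∎
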